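# The Sweep Complexity of Training Neural Networks by Hamiltonian Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are presented for training methods that, like the batch sequential quadratic Hamiltonian (bSQH) algorithm of Hofmann and Borzì, access the labels only through forward–backward sweeps and layerwise maximization of a penalized Hamiltonian. The maximization may be exact and global, and only sweeps are counted. The bounds concern the squared loss and fully connected networks of width $\Theta(n)$ with polynomially bounded weights.

With two hidden layers, every deterministic method needs $n^{\Omega(n)}$ exact sweeps in the worst case to improve noticeably on the zero network, even on data that the network can fit almost perfectly. This is tight up to the constant in the exponent. It is proved for a $C^{1,1}$ sigmoid with real weights, and for $\tanh$ with weights of between $C\log n$ and $cn\log n$ bits. For ReLU with real weights, the lower bound is $2^{\Omega(n)}$. With one hidden layer, polynomially many sweeps with suitable penalties suffice, whereas deterministic methods need $n^{\Theta(n)}$ sweeps after the reformulation that makes the bSQH step explicit.

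If only full-batch Hamiltonians with an inverse polynomial error are available, then even randomized methods need $P^{\Theta(P)}$ sweeps for two hidden layers with $P$ parameters. This matches exhaustive search and holds on datasets of polynomial size.

## 1. Introduction

The optimal control view of deep learning has led to training algorithms in which the gradient step is replaced by the maximization of a Hamiltonian in each layer. They descend from the method of successive approximations of Krylov and Chernous'ko [14], and were developed for neural networks by Li, Chen, Tai and E [15], Li and Hao [16], and Hofmann and Borzì [10]. The latter authors subsequently introduced the bSQH algorithm for convolutional neural networks (CNNs) [11]. They proved a sufficient decrease property and, under further assumptions, the stationarity of accumulation points. To make the update explicit, they move each activation into the following layer. This leaves the network function unchanged and makes every layer linear in its parameters.

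A global maximization is a much stronger operation than a gradient step. For one hidden layer, it supplies the best neuron, on which globally convergent greedy methods are based [3, 4]. One may therefore hope that a better choice of augmentation, or of the points at which sweeps are made, would improve stationarity to a guarantee on the loss. We determine how far such an improvement can go, and how much is lost by the reformulation.

The closest known lower bounds use the statistical query model [5, 12]. They cover one hidden layer with periodic targets [21, 22] or Gaussian inputs [8, 9], and two hidden layers with Gaussian inputs and general queries [6]. They do not answer our question, for two reasons. First, they require errors in the answers, and precision is known to change the power of gradient methods [1]. Second, a maximizer compares a continuum of correlations with the labels. Discretizing a single neuron with $\Theta(n)$ weights already gives $n^{\Theta(n)}$ queries, which exceeds those bounds. To our knowledge, no superpolynomial lower bound was known for methods with exact Hamiltonian maximization.

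For the networks of Section 3, we obtain the following worst-case numbers of sweeps.

| Hidden layers | Exact, reformulated form | Exact, original form | Inexact, original form |
|---|---|---|---|
| one | $n^{\Theta(n)}$ | $n^{O(1)}$ | $1$ |
| two | $n^{\Theta(n)}$ | $n^{\Theta(n)}$ | $P^{\Theta(P)}$, with $P=\Theta(n^2)$ |

The exact lower bounds concern deterministic methods, and use datasets of size polynomial in $n$ and in the number of sweeps. For two ReLU layers they are $2^{\Omega(n)}$, and for $\tanh$ in the original form they require a finite set of weight values. The last column concerns randomized methods and full-batch sweeps with a small inverse polynomial error. In this sense, Hamiltonian maximization gains exactly one hidden layer over backpropagation, and the reformulation gives up that gain.

In the next section, we describe the two Hamiltonians of a network. Section 3 collects our assumptions. In Section 4, we define the class of methods and prove the upper bounds. In Section 5, we construct $n^{\Omega(n^2)}$ almost orthogonal labelings that a network with $O(n^2)$ parameters can fit. Periodic targets are taken from [21, 22], and we apply them to a bilinear form to obtain a family of this size.

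Section 6 contains the main argument, a resisting oracle in the sense of Nemirovski and Yudin [20]. It keeps the set of consistent labels convex and of large Gaussian measure, and then moves from the barycentre of this set towards a hidden labeling. A related adversary, which retains large sections of convex sets, is used by Kerger [13] for convex optimization with exact function values. Section 7 treats inexact sweeps, and the conclusion lists the cases that remain open.

## 2. The supervised learning problem and its Hamiltonians

Let $x^1,\dots,x^N$ be inputs with labels $y\in\mathbb R^N$. On $\mathbb R^N$ we use the inner product $\langle v,v'\rangle=\frac1N\sum_s v_sv'_s$ and its norm $\|\cdot\|$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The usual Euclidean norm is $|\cdot|$.

A network with scalar output propagates the batch of inputs by $\mathbf x_{l+1}=\Lambda_l(\mathbf x_l,u_l)$ for $l=0,\dots,L-1$. Its $P$ parameters range over a compact set $W\subset\mathbb R$. Writing $f(\mathbf u)=\mathbf x_L\in\mathbb R^N$, the learning problem is

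$$
\min_{\mathbf u\in W^P}J_y(\mathbf u):=\mathcal L_y(\mathbf u)+\rho R(\mathbf u),\qquad \mathcal L_y(\mathbf u)=\tfrac12\|f(\mathbf u)-y\|^2. \tag{2.1}
$$

Here $\rho\ge0$, and $R=\sum_lR_l$ is a sum of nonnegative lower semicontinuous functions of single parameters. This includes the Elastic-Net and $L^0$-based regularizers of [11]. We say that $\hat{\mathbf u}$ *solves* (2.1) if $J_y(\hat{\mathbf u})\le\min J_y+0.01$. For $\|y\|=1$, the zero network has loss $1/2$.

The adjoint variables are $\mathbf p_L=(y-f(\mathbf u))/N$ and $\mathbf p_l=\partial_{\mathbf x}\Lambda_l^T\mathbf p_{l+1}$, with a fixed convention for derivatives at kinks. Let $Q_l$ be the product of the Jacobians of the layers after layer $l$. The Hamiltonian of layer $l$ is

$$
\mathcal H_l(w)=\mathbf p_{l+1}\cdot\Lambda_l(\mathbf x_l,w)-\rho R_l(w)
=\langle y-f(\mathbf u),Q_l\Lambda_l(\mathbf x_l,w)\rangle-\rho R_l(w).
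$$

The parameters of a layer split into *blocks* $w_j$ such that

$$
\mathcal H_l(w)=\sum_j\langle y-f(\mathbf u),g_j(w_j)\rangle-\rho R_l(w). \tag{2.2}
$$

The continuous maps $g_j$ take values in $\mathbb R^N$. They depend on $\mathbf u$ and on the inputs, but not on $y$.

In the *original form* [11, Section 2], a hidden layer applies an affine map, an activation and possibly channelwise pooling. A block is then one filter, or one neuron, with its bias. In the *reformulated form* [11, Section 6], every layer is linear in its parameters. A block is then a single parameter and $g_j$ is linear. The same is true of the linear output layer in either form. There are at most $P$ blocks, and we denote the largest block size by $D$.

## 3. Preliminaries and Assumptions

The letters $c$ and $C$ denote positive absolute constants. Our two general lower bounds apply to arbitrary CNNs, and each uses one of the following assumptions.

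**B1.** For every $\mathbf u$ and every block $j$, the range of $g_j$ lies in a union of at most $M$ linear subspaces of dimension at most $r$.

**B2.** There is $\Gamma\ge1$ such that $W\subset[-\Gamma,\Gamma]$, the vectors $f(\mathbf u)$, $\partial_if(\mathbf u)$ and $g_j(w)$ have norm at most $\Gamma$, and every $g_j$ is $\Gamma$-Lipschitz for the maximum norm.

Our examples use the following architectures. Throughout, $n$ is a sufficiently large multiple of $4$. For $h\in\{1,2\}$, the network $\mathcal N_h$ has inputs in $[-1,1]^{2n+1}$, $h$ fully connected hidden layers of width $400n$ with biases, and an affine output. Thus $P=\Theta(n^2)$ and $D\le400n+1$. The activation $\sigma$ is $\tanh$, ReLU, or the quadratic sigmoid

$$
\sigma(t)=t(2-|t|)\quad(|t|\le1),\qquad \sigma(t)=\operatorname{sgn}t\quad(|t|>1).
$$

Both sigmoids have a Lipschitz derivative, as required in [11].

For parameters in $[-n^{13},n^{13}]$, the chain rule gives B2 with $\Gamma=n^C$. We fix such a $\Gamma$, large enough that the output is also bounded by $\Gamma$ and is $\Gamma$-Lipschitz in the input and in the parameters, for the maximum norms. The set $W$ may be any compact subset of $[-n^{13},n^{13}]$ that contains the endpoints and has no gap longer than $1/(100\Gamma)$. Both the whole interval and grids with $n^C$ points are allowed.

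**Proposition 3.1.** *Assumption B1 holds*

1. *with $M=r=1$ in the reformulated form;*
2. *with $M=|W|^D$ and $r=1$ if $W$ is finite;*
3. *with $M=(3N+1)^D$ and $r=(D+1)^2$ for $\mathcal N_h$ with ReLU or the quadratic sigmoid.*

*Proof.* The first two claims are immediate. For a hidden neuron, the $s$-th entry of $g_j(w)$ is $q_s\sigma(w\cdot z^s)$, where $z^s$ is the feature vector extended by a $1$. The breakpoints of $\sigma$ define at most $3N$ hyperplanes in $w$, and hence at most $(3N+1)^D$ regions. On the closure of each region, $g_j$ is a polynomial of degree at most two. Its values lie in the span of its at most $(D+1)^2$ coefficients. ∎

A set $\mathcal Y\subset\{\pm1\}^N$ is *$\delta$-orthogonal* if $|\langle y,y'\rangle|\le\delta$ for all distinct $y,y'\in\mathcal Y$. The following counting argument is standard; see [5, 23].

**Lemma 3.2.** *Let $\mathcal Y$ be $\delta$-orthogonal, let $q\ge1$, and let $V$ be a subspace with $\dim V\le q$. Then at most $q/\delta$ elements of $\mathcal Y$ satisfy $\|\Pi_Vy\|^2\ge2q\delta$.*

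*Proof.* Every such $y$ has $\langle y,e\rangle^2\ge2\delta$ for some member $e$ of a fixed orthonormal basis of $V$. Suppose that $m\ge1$ elements do so for the same $e$. With suitable signs, $2\delta m^2\le\|\sum\pm y\|^2\le m+\delta m^2$. Hence $m\le1/\delta$. ∎

## 4. Training methods based on sweeps

A method knows the inputs, the network and the regularizer, and has unlimited computing power. It obtains information on the labels only through adaptively chosen sweeps, after which it returns some $\hat{\mathbf u}\in W^P$.

**Definition 4.1.** For an *exact sweep*, the method chooses $\mathbf u\in W^P$, a nonempty mini-batch $B$, and a real-valued lower semicontinuous penalty $\psi_j$ for each block. Let $\Delta$ be the diagonal matrix with entries $N/|B|$ on $B$ and $0$ elsewhere. The method receives

$$
\langle\tfrac12f(\mathbf u)-y,\Delta f(\mathbf u)\rangle,\qquad
\langle f(\mathbf u)-y,\Delta\,\partial_if(\mathbf u)\rangle\quad(i=1,\dots,P). \tag{4.1}
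$$

For every block, it also receives the maximum and the lexicographically first global maximizer, over all admissible values of the block, of

$$
w\mapsto\langle y-f(\mathbf u),\Delta g_j(w)\rangle-\psi_j(w). \tag{4.2}
$$

The numbers (4.1) are the mini-batch loss, up to a term independent of $\mathbf u$, and its gradient. Taking for $\psi_j$ the regularizer of the block plus $\frac\epsilon2|w-u_j|^2$ gives the augmented Hamiltonian of [11]. A trial step of bSQH with exact maximization, including its acceptance test, therefore costs at most two sweeps.

Any rule for $\epsilon$, any use of momentum and any restart strategy are covered. Once its random seed is fixed, bSQH is a deterministic method of this kind. Penalties that involve the adjoint variables, as in [15], are not covered.

**Definition 4.2.** A *$\tau$-sweep* at $\mathbf u$ returns the full-batch numbers (4.1), each with error at most $\tau$. For every layer, it also returns the entire function $\mathcal H_l$, with uniform error at most $\tau$. The errors are otherwise arbitrary.

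A $\tau$-sweep permits maximization up to $2\tau$ with any penalty. It thus supplies the kind of approximate maximizer considered in [11, Theorem 7.4].

We first give upper bounds that use loss values alone. Since $\|f(\mathbf u)\|$ and $R(\mathbf u)$ are known, a method can solve (2.1) once it knows $\langle y,f(\mathbf u)\rangle$ to within $1/200$ for all $\mathbf u$.

**Proposition 4.3.** *For $\mathcal N_h$, arbitrary inputs and $\|y\|\le1$, problem (2.1) can be solved deterministically with $n^{Cn}$ exact sweeps. For $\tau\le1/400$, it can be solved with $P^{CP}$ $\tau$-sweeps.*

*Proof.* For the second claim, sweep at every point of a $1/(800\Gamma)$-net of $W^P$ in the maximum norm.

For the first, we use the determinant argument for greedy bases [7]. Let $\theta=1/200$ and $\eta=\theta^2/(2\Gamma)$. Approximation by functions that are constant on small cubes shows that every $f(\mathbf u)$ is within $\eta$ of a fixed space of dimension at most $m=\lceil2\Gamma/\eta\rceil^{2n+1}$.

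Select vectors $f(\mathbf u)$ for as long as possible, each at distance greater than $\theta$ from the span of its predecessors. If $2m$ vectors were selected, their Gram determinant would exceed $\theta^{4m}$. However, the $m$ largest eigenvalues of the Gram matrix sum to at most $2m\Gamma^2$, and the others sum to at most $2m\eta^2$. The determinant is therefore at most $(4\Gamma^2\eta^2)^m=\theta^{4m}$, a contradiction.

Thus fewer than $2m$ full-batch sweeps determine the projection of $y$ onto a space within $\theta$ of every $f(\mathbf u)$. ∎

With one hidden layer, maximization replaces this search.

**Proposition 4.4.** *For $\mathcal N_1$ in the original form, arbitrary inputs and $\|y\|\le1$, problem (2.1) can be solved deterministically with $n^C$ exact sweeps, or with one $\tau$-sweep if $\tau\le n^{-14}$.*

*Proof.* Let $\sigma_w\in\mathbb R^N$ be the output of a neuron with parameters $w$. Choose $\mathbf u$ with two output weights equal to $\pm n^{13}$, so that $g_{1,2}(w)=\pm n^{13}\sigma_w$.

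We apply matching pursuit [19], starting from $\hat y=0$. With the full batch and $\psi_j(w)=\langle\hat y-f(\mathbf u),g_j(w)\rangle$, a sweep maximizes $\langle y-\hat y,g_j(w)\rangle$. If one of the two maxima has a value $t>\theta:=1/(80000n)$, attained at the vector $g$, replace $\hat y$ by $\hat y+tg/\|g\|^2$. This reduces $\|y-\hat y\|^2$ by at least $\theta^2/\Gamma^2$.

After at most $1+\Gamma^2/\theta^2$ sweeps, we therefore have $|\langle y-\hat y,a\sigma_w\rangle|\le\theta$ for all $a\in W$ and all admissible $w$. The derivative with respect to the output bias gives $\langle y,\mathbf1\rangle$. Summing over the $400n$ neurons determines every $\langle y,f(\mathbf u')\rangle$ to within $1/200$.

For the $\tau$-sweep, set all output weights to $n^{13}$ and evaluate the returned Hamiltonian with all neurons equal to $w$. This gives $400n^{14}\langle y,\sigma_w\rangle$ to within $\tau$, for every $w$. Together with the bias derivative, it determines every $\langle y,f(\mathbf u')\rangle$ to within $(1+n^{13})\tau<1/200$. ∎

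## 5. Construction of the datasets

Set $\Xi=2^n$ if $h=2$ and $\sigma$ is ReLU, and $\Xi=n^n$ otherwise. Let $x=(a,b,t)$ have independent parts, with $b$ uniform on $[-1,1]^n$ and $t$ uniform on $[-1,1]$. For $h=1$, let $a=(1,\dots,1)\in\mathbb R^n$. For $h=2$, let $a$ be uniform on $\{\pm1\}^n$ in the case of ReLU, and uniform on $[-1,1]^n$ otherwise. For $\Theta\in\mathbb R^{n\times n}$, define

$$
z_\Theta(x)=a^T\Theta b+\pi t,\qquad y_\Theta(x)=\operatorname{sgn}\cos z_\Theta(x),
$$

where $\operatorname{sgn}0=1$.

**Lemma 5.1.** *Let $\Theta$ and $\Theta'$ have independent standard normal entries, and let $\kappa=\mathbb E_x[y_\Theta(x)y_{\Theta'}(x)]$. Then*

$$
\mathbb P\big(|\kappa|>\Xi^{-1/160}\big)\le2n^{-n^h/80}.
$$

*Proof.* Integrating over $t$ and using the Fourier series of the square wave, we obtain

$$
\kappa=\sum_{j=1,3,5,\dots}\frac8{\pi^2j^2}\,\chi\big(j(\Theta-\Theta')\big),\qquad \chi(Z)=\mathbb E\,e^{\mathrm ia^TZb}.
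$$

The coefficients sum to one, and $\chi$ is real because $b$ is symmetric. Let $m$ be even, and write $\chi^m$ as an expectation over independent copies $(a_i,b_i)$, $i\le m$. The entries of $j(\Theta-\Theta')$ have variance $2j^2\ge2$. Jensen's inequality and Gaussian integration give

$$
\mathbb E\kappa^m\le\mathbb E\exp\Big(-\Big|\sum_{i=1}^m a_ib_i^T\Big|_F^2\Big), \tag{5.1}
$$

where $|\cdot|_F$ is the Frobenius norm.

Fix the $a_i$, and suppose that $q$ of them have Gram determinant $G>0$. The $n$ columns of the matrix in (5.1) are independent, and each is a combination of the $a_i$ with uniform coefficients. Integrating over the $q$ corresponding coefficients bounds the factor contributed by one column by $2^{-q}\pi^{q/2}G^{-1/2}\le G^{-1/2}$. The conditional expectation in (5.1) is thus at most $G^{-n/2}$.

For $h=1$, take $m=2$, $q=1$ and $G=n$. Then $\mathbb E\kappa^2\le n^{-n/2}$, and Markov's inequality proves the claim.

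For $h=2$, let $\beta$ be the supremum of $\mathbb P(\operatorname{dist}(a,V)\le n^{1/4})$ over subspaces $V\subset\mathbb R^n$ with $\dim V\le n/4$. We claim that

$$
4\beta\le\Xi^{-1/20}. \tag{5.2}
$$

The uniform density on the cube is at most $3^n$ times the standard Gaussian density. In that case, Markov's inequality for $\exp(-\sqrt n\operatorname{dist}(a,V)^2)$ gives $\beta\le(3e)^n(1+2\sqrt n)^{-3n/8}$.

For $a\in\{\pm1\}^n$, the event implies $|\Pi_Va|^2\ge n/2$. With a standard Gaussian vector $\zeta$, we have

$$
\mathbb E e^{|\Pi_Va|^2/4}=\mathbb E e^{a\cdot\Pi_V\zeta/\sqrt2}\le\mathbb E e^{|\Pi_V\zeta|^2/4}\le2^{n/8},
$$

so $\beta\le(2/e)^{n/8}$. Both estimates imply (5.2) for large $n$.

Choose an even $m\ge n$ with $n^{n^2}\le\Xi^m\le n^{2n^2}$. Examine $a_1,\dots,a_m$ in order. Keep a vector if its distance from the span of those already kept exceeds $n^{1/4}$, and stop when $n/4$ vectors have been kept. If this succeeds, their Gram determinant is at least $n^{n/8}$. Otherwise at least $m/2$ vectors were discarded, which has probability at most $2^m\beta^{m/2}$. Therefore

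$$
\mathbb E\kappa^m\le n^{-n^2/16}+\Xi^{-m/40}\le2n^{-n^2/40}.
$$

Since $\Xi^{m/160}\le n^{n^2/80}$, Markov's inequality completes the proof. ∎

**Proposition 5.2.** *Let $2\Xi^{-1/160}\le\delta\le1/2$ and $N=\lceil n^3/\delta^2\rceil$. There are $N$ inputs and a $\delta$-orthogonal set $\mathcal Y$ with $|\mathcal Y|\ge n^{n^h/200}$ such that, for every $y\in\mathcal Y$, the network $\mathcal N_h$ has parameters $\mathbf u\in W^P$ with $\|f(\mathbf u)-y\|\le0.05$.*

*Proof.* By Markov's inequality, a standard Gaussian matrix satisfies both $|\Theta|_F\le2n$ and $\mathbb E_x(a^T\Theta b)^2\le4n^2$ with probability at least $1/2$. Draw $\lceil n^{n^h/200}\rceil$ independent matrices conditioned on these properties. By Lemma 5.1, a given pair has $|\kappa|>\delta/2$ with probability at most $8n^{-n^h/80}$. A union bound gives a choice with no such pair, which we fix.

Call $x$ *exceptional* for $\Theta$ if $|a^T\Theta b|>200n$, or if $z_\Theta(x)$ is within $10^{-4}$ of $\pi/2+\pi\mathbb Z$. By Chebyshev's inequality and the uniformity of $t$, this has probability at most $2\cdot10^{-4}$.

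Now draw $N$ independent inputs. By Hoeffding's inequality, a given empirical correlation exceeds $\delta$ in modulus with probability at most $2e^{-cn^3}$. The same bound holds for the event that, for a given matrix, the fraction of exceptional inputs exceeds $3\cdot10^{-4}$. There are only $e^{O(n^2\log n)}$ such events, so some choice of inputs avoids them all. The values of the functions $y_\Theta$ on these inputs form $\mathcal Y$.

It remains to fit $y_\Theta$. Let $\vartheta=\sigma$ for the sigmoids, and $\vartheta(z)=\sigma(z+1)-\sigma(z-1)-1$ for ReLU. This function is nondecreasing, takes values in $[-1,1]$, and satisfies $|\vartheta(z)-\operatorname{sgn}z|\le1/|z|$. Put

$$
F(z)=-1+\sum_{|i|\le40n}\Big[\vartheta\big(n^2(z-2\pi i+\tfrac\pi2)\big)-\vartheta\big(n^2(z-2\pi i-\tfrac\pi2)\big)\Big].
$$

This uses at most $400n$ neurons. The brackets are increments of $\vartheta$ over disjoint intervals, so $|F|\le1$. If $x$ is not exceptional and $|\tilde z-z_\Theta(x)|\le10^{-4}/2$, then $F(\tilde z)=y_\Theta(x)+O(1/n)$.

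For $h=1$, the function $z_\Theta$ is affine on the inputs and we take $\tilde z=z_\Theta$. For $h=2$, write $z_\Theta=\sum_i\alpha_iv_i+\pi t$, where the $\alpha_i$ are the entries of $a$ and $v_i=(\Theta b)_i$, so that $|v_i|\le n^2$. For ReLU we have $\alpha_i=\pm1$ and

$$
\alpha_iv_i=\sigma(v_i+n^2\alpha_i)-\sigma(v_i-n^2\alpha_i)-n^2\alpha_i.
$$

Two further neurons represent the remaining linear terms. For the sigmoids we use the four-neuron product [17]. With $\varepsilon=n^{-5}$ and $|z|\le2n^2$, Taylor's formula gives

$$
\frac{\sigma(\frac12+\varepsilon z)+\sigma(\frac12-\varepsilon z)-2\sigma(\frac12)}{\varepsilon^2\sigma''(\frac12)}=z^2+O(n^{-2}).
$$

Apply $4\alpha v=(\alpha+v)^2-(\alpha-v)^2$ to the $n+1$ products in $z_\Theta$. This yields $\tilde z=z_\Theta+O(1/n)$ as a linear combination of $4(n+1)$ neurons.

In every case, $F(\tilde z)$ is computed by $\mathcal N_h$ with parameters of size $O(n^{12})$. Its mean squared error is at most $12\cdot10^{-4}+O(n^{-2})<0.04^2$. Rounding the parameters to $W$ changes the output by at most $0.01$. ∎

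## 6. Lower bounds for exact sweeps

Finitely many linear measurements can be answered by removing a few directions from a labeling. A maximizer also imposes inequalities, whose normals may span all of $\mathbb R^N$. We control these inequalities by a Gaussian weight.

Fix $s>0$. For an affine subspace $A\subset\mathbb R^N$, let $o_A$ be its point of least norm and $A_0$ its direction space. Let $\gamma_A$ be the law of $o_A+s\zeta$, where $\zeta$ is standard Gaussian in $(A_0,\langle\cdot,\cdot\rangle)$. The *weight* of a Borel set $K\subset A$ is

$$
\omega(A,K)=\gamma_A(K)\exp\big(-\|o_A\|^2/(4s^2)\big).
$$

**Lemma 6.1.** *For every $v\in\mathbb R^N$, there is an affine subspace $A'\subset A$ of codimension at most one on which $\langle\cdot,v\rangle$ is constant, and for which $\omega(A',K\cap A')\ge\omega(A,K)/\sqrt2$.*

*Proof.* We may assume that $\Pi_{A_0}v\ne0$. Let $e$ be its normalization and $A^t=\{y\in A:\langle y,e\rangle=st\}$. Then $\|o_{A^t}\|^2=\|o_A\|^2+s^2t^2$, and Fubini's theorem gives

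$$
\omega(A,K)=\int_{\mathbb R}\omega(A^t,K\cap A^t)\,\frac{e^{-t^2/4}}{\sqrt{2\pi}}\,dt.
$$

The measure on the right has total mass $\sqrt2$, so some $t$ has the required property. ∎

Next, we show that a convex set of large weight leaves room in almost all directions around a point of small norm. No constant depends on $N$. We use three standard facts [18, Section 5]: marginals of log-concave measures are log-concave; a log-concave density on $\mathbb R$ with mean zero and variance one is bounded by $1$; and such a density gives mass at least $1/e$ to $[0,\infty)$.

**Lemma 6.2.** *Let $K\subset A$ be a convex Borel set with $\omega(A,K)\ge e^{-k}$. There are $\xi\in K$ with $\|\xi\|\le2s\sqrt k$ and a subspace $S\subset A_0$ of codimension at most $4k$ in $A_0$ such that*

$$
\sup_{y\in K}\langle y-\xi,v\rangle\ge\frac s6\|\Pi_Sv\|\qquad\text{for all }v\in\mathbb R^N. \tag{6.1}
$$

*Proof.* By scaling, assume that $s=1$. Let $\mu$ be $\gamma_A$ conditioned on $K$. This measure is log-concave, and its mean $\xi$ lies in $K$. Let $\lambda_i$ be the eigenvalues of its covariance on $A_0$.

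The relative entropy of $\mu$ with respect to $\gamma_A$ is $-\log\gamma_A(K)$. Since Gaussians maximize entropy for a given covariance,

$$
\tfrac12\|\xi-o_A\|^2+\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le-\log\gamma_A(K)\le k-\tfrac14\|o_A\|^2.
$$

All terms on the left are nonnegative, so $\|\xi\|^2=\|o_A\|^2+\|\xi-o_A\|^2\le4k$. An eigenvalue $\lambda_i\le1/4$ contributes more than $1/4$, so there are at most $4k$ of these. Let $S$ be spanned by the remaining eigenvectors.

If $\Pi_Sv=0$, then (6.1) follows from $\xi\in K$. Otherwise, under $\mu$, the variable $Z=\langle y-\xi,v\rangle$ is centred and log-concave, with standard deviation $d\ge\frac12\|\Pi_Sv\|$. If $Z\le b$ on $K$, then $1/e\le\mu(0\le Z\le b)\le b/d$. As $2e<6$, this proves (6.1). ∎

**Theorem 6.3.** *Let B1 hold, let $T\ge1$, and put $k=1+T(1+P+Pr+P\log M)$. Suppose that $\mathcal Y$ is $\delta$-orthogonal, with*

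$$
\delta\le10^{-8}k^{-2},\qquad|\mathcal Y|>5k^2M/\delta.
$$

*For every deterministic method making at most $T$ exact sweeps, there are $y^*\in\mathcal Y$ and labels $y$ with $\|y\|=1$ and $\|y-y^*\|\le0.06$ on which its output satisfies $\mathcal L_y(\hat{\mathbf u})\ge0.49$.*

*Proof.* Set $s=1/(200\sqrt k)$. We answer the sweeps while maintaining a pair $(A,K)$ and a list $\mathcal V$ of subspaces of dimension at most $r$, with two properties:

- Every $y\in K$ produces all the answers given so far.
- The Borel set $K$ is the intersection of $A$ with open or closed half-spaces, each having its normal in a member of $\mathcal V$.

Initially $A=K=\mathbb R^N$, the list is empty, and the weight is one. To *fix* a linear functional means to pass to the section provided by Lemma 6.1.

*Step 1: answering a sweep.* Fixing $P+1$ functionals determines the numbers (4.1). We then treat the blocks one at a time.

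Write $g=\Delta g_j$. By B1, its range is covered by at most $M$ subspaces $V_i$ of dimension at most $r$. Let $w(y)$ be the lexicographically first maximizer of (4.2). The sets of maximizers are nonempty and compact, and have a closed graph. Hence $w(\cdot)$ is Borel, by the measurable maximum theorem [2, Theorem 18.19] applied to each coordinate in turn.

The sets $\{y\in K:g(w(y))\in V_i\}$ cover $K$, so one of them has weight at least $\omega(A,K)/M$. Pass to this set and fix the functionals given by a basis of $V_i$. Call the resulting pair $(A',K')$.

For $y\in A'$, the restriction of (4.2) to $g^{-1}(V_i)$ does not depend on $y$. Hence all $y\in K'$ have the same first maximizer $w^*$ and the same maximum, which we return. Conversely, every $y\in K\cap A'$ with $w(y)=w^*$ belongs to $K'$.

Since $\langle y,g(w^*)\rangle$ is constant on $A'$, the condition $w(y)=w^*$ is there a system of inequalities $\langle y,g(w)\rangle\le b_w$. There is one for each admissible $w$, and it is strict if $w$ precedes $w^*$. Adding all the $V_i$ to $\mathcal V$ therefore restores both properties.

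*Step 2: the final set.* After the last sweep, the method returns $\hat{\mathbf u}$, and we also fix $\langle\cdot,f(\hat{\mathbf u})\rangle$. At this point,

$$
\operatorname{codim}A\le k,\qquad\omega(A,K)\ge e^{-k},\qquad|\mathcal V|\le TPM.
$$

As $K$ is convex, Lemma 6.2 gives $\xi\in K$ with $\|\xi\|\le0.01$, and a subspace $S\subset A_0$ that satisfies (6.1) and $\dim S^\perp\le5k$.

*Step 3: the hidden labeling.* Consider $S^\perp$ and the spaces $\Pi_SV$ with $V\in\mathcal V$. These are at most $kM$ subspaces of dimension at most $5k$. Lemma 3.2, with $q=5k$, excludes at most $5k^2M/\delta$ labelings in total. Hence some $y^*\in\mathcal Y$ has a projection of norm less than

$$
\sqrt{10k\delta}<s/12 \tag{6.2}
$$

onto each of these subspaces. In particular, $\|y^*-\Pi_Sy^*\|\le0.01$.

By continuity, there is $t\in(0,2)$ such that $y=\xi+t\Pi_Sy^*$ has norm one. Since $\|y-ty^*\|\le0.03$, we have $|t-1|\le0.03$ and $\|y-y^*\|\le0.06$.

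*Step 4: consistency.* Clearly $y\in A$. Consider an inequality defining $K$, with normal $v\in V\in\mathcal V$ and right-hand side $b$. If $\Pi_Sv=0$, it holds at $y$ because it holds at $\xi$. Otherwise, (6.2) and (6.1) give

$$
\langle y-\xi,v\rangle=t\langle y^*,\Pi_Sv\rangle<\frac s6\|\Pi_Sv\|\le b-\langle\xi,v\rangle.
$$

Thus $y\in K$, and the method returns $\hat{\mathbf u}$ on the labels $y$. Finally, $\hat f=f(\hat{\mathbf u})$ is orthogonal to $S$, so

$$
\mathcal L_y(\hat{\mathbf u})=\tfrac12-\langle\xi,\hat f\rangle+\tfrac12\|\hat f\|^2\ge\tfrac12-\tfrac12\|\xi\|^2\ge0.49.
$$

This completes the proof. ∎

We now apply this result to the datasets of Section 5.

**Theorem 6.4.** *There are $c,C>0$ with the following property. Consider*

1. *$\mathcal N_1$ or $\mathcal N_2$ in the reformulated form; or*
2. *$\mathcal N_2$ in the original form, where $|W|\le n^{cn}$ is assumed if $\sigma=\tanh$.*

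*Let $1\le T\le\Xi^c$. There are $N\le n^CT^4$ inputs such that, for every deterministic method making at most $T$ exact sweeps, some labels $y$ with $\|y\|=1$ satisfy*

$$
\min_{\mathbf u}\mathcal L_y(\mathbf u)\le0.01,\qquad\mathcal L_y(\hat{\mathbf u})\ge0.49.
$$

*Proof.* Take $M=n^{n^h/400}$ and $r=(400n+2)^2$. Define $k$ as in Theorem 6.3, so that $k\le n^CT$, and set $\delta=10^{-8}k^{-2}$. For small $c$, we have $\delta\ge2\Xi^{-1/160}$. Proposition 5.2 then provides $N\le n^CT^4\le n^{5cn}$ inputs and a set $\mathcal Y$.

By Proposition 3.1, B1 holds with these $M$ and $r$. This is immediate in the first case. In the second, the relevant count, $(3N+1)^D$ or $|W|^D$, is at most $n^{6cnD}\le M$ for small $c$. Moreover,

$$
5k^2M/\delta\le n^{5cn}M<n^{n^h/200}\le|\mathcal Y|.
$$

Theorem 6.3 therefore applies, and $\min\mathcal L_y\le\frac12(0.05+0.06)^2<0.01$. ∎

For the regularizers of [11] and $\rho\le n^{-C}$, these labels give $\min J_y\le0.02$ and $J_y(\hat{\mathbf u})\ge0.49$. Whenever $\Xi=n^n$, Proposition 4.3 shows that the bound is tight up to the constant in the exponent. In this sense, exact global maximization is then no more useful for two hidden layers than evaluation of the loss.

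*Remark 6.5.* Determinism cannot simply be dropped. A sweep with $|B|=1$ reveals one label. For a uniformly random index $i$, the variable $y_if(\mathbf u)_i$ has mean $\langle y,f(\mathbf u)\rangle$ and variance at most $\Gamma^2$. By the median of means, $n^C$ random labels therefore estimate these correlations, with high probability, on the whole net used in Proposition 4.3.

## 7. Lower bounds for inexact sweeps

For full-batch sweeps with errors, the lower bound is larger and extends to randomized methods. Here it suffices to combine Proposition 5.2 with a discretization of each block and the usual statistical query argument.

**Theorem 7.1.** *Let B2 hold, let $0<\tau\le1$, and let $\mathcal Y$ be $\delta$-orthogonal with $\delta=\tau^2/(8P^2\Gamma^2)$. For every randomized method making at most $T\ge1$ $\tau$-sweeps, there are $y\in\mathcal Y$ and admissible answers for which*

$$
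\mathbb P\big(\mathcal L_y(\hat{\mathbf u})<\tfrac12-\tau\big)\le\frac{4TP}{\delta|\mathcal Y|}\Big(\frac{5P\Gamma^2}\tau\Big)^D.
$$

*Proof.* Answer a sweep as if the labels were zero whenever that answer is admissible, and answer exactly otherwise. Fix the random choices of the method, and consider its run when every sweep is answered as for zero labels.

For each sweep of this run and each block, choose a $\tau/(2P\Gamma)$-net of the admissible block values, with at most $Z=(5P\Gamma^2/\tau)^D$ points. Collect the vectors $g_j(w)$ at these points, the vectors $f(\mathbf u)$ and $\partial_if(\mathbf u)$ of all sweeps, and $f(\hat{\mathbf u})$. These are at most $4TPZ$ vectors of norm at most $\Gamma$.

By Lemma 3.2 with $q=1$, all but $4TPZ/\delta$ elements $y\in\mathcal Y$ satisfy $|\langle y,v\rangle|\le\Gamma\sqrt{2\delta}=\tau/(2P)$ for every collected vector $v$. For such $y$, B2 gives $|\langle y,g_j(w)\rangle|\le\tau/P$ for all admissible $w$. By (2.2), every answer of the run is admissible for $y$. The output is therefore the same, and

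$$
\mathcal L_y(\hat{\mathbf u})\ge\tfrac12-\langle y,f(\hat{\mathbf u})\rangle\ge\tfrac12-\tau.
$$

Averaging over the random choices and over $\mathcal Y$ proves the claim. ∎

**Theorem 7.2.** *There are $c,C>0$ with the following property. Consider $\mathcal N_2$ in either form, with any of the three activations and any allowed $W$, and let $\Xi^{-c}\le\tau\le1/400$. There are $N\le n^C\tau^{-4}$ inputs such that, for every randomized method making at most $T\ge1$ $\tau$-sweeps, some $y\in\{\pm1\}^N$ and admissible answers satisfy*

$$
\min_{\mathbf u}\mathcal L_y(\mathbf u)\le0.01,\qquad\mathbb P\big(\mathcal L_y(\hat{\mathbf u})<0.49\big)\le T\,n^{-n^2/400}.
$$

*Proof.* For small $c$, Proposition 5.2 applies with $\delta=\tau^2/(8P^2\Gamma^2)$, and

$$
\frac{4P}\delta\Big(\frac{5P\Gamma^2}\tau\Big)^D\le n^{2cn(D+3)}\le n^{n^2/400}.
$$

Since $|\mathcal Y|\ge n^{n^2/200}$, the result follows from Theorem 7.1. ∎

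As $P=\Theta(n^2)$, success with constant probability requires $P^{\Omega(P)}$ sweeps. This matches the exhaustive search of Proposition 4.3 up to the constant in the exponent.

*Remark 7.3.* Changing the architecture does not help on these datasets unless the filters become large. Fix $\alpha\ge1$, and consider any CNN with $P\le n^\alpha$. The proof of Theorem 6.4 for $h=2$ gives the same bound on $\mathcal L_y(\hat{\mathbf u})$ if $|W|^D\le n^{n^2/400}$. The proof of Theorem 7.2 does so if $\Gamma,1/\tau\le n^\alpha$ and $D\le cn^2/\alpha$. The exponent in the size of the dataset then depends on $\alpha$.

The order $n^2$ of this threshold is sharp for our datasets. A first layer with $O(n^2)$ neurons can compute $t$ and all products of an entry of $a$ with an entry of $b$, to inverse polynomial accuracy and independently of $\Theta$. On these fixed features, every $y_\Theta$ is fitted by one hidden layer with filters of size $O(n^2)$ and weights in a grid of polynomial size. The proof of Proposition 4.4 then finds a fit with polynomially many sweeps.

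## Conclusion

The number of sweeps needed for training by Hamiltonian maximization was studied for the squared loss and networks of width $\Theta(n)$. With one hidden layer, maximization with suitable penalties reduces the deterministic complexity from $n^{\Theta(n)}$ to a polynomial, and the explicit reformulation of [11] loses this advantage. With two hidden layers, the complexity is exponential even for exact global maximizers, in the cases of Theorem 6.4. For inexact full-batch sweeps, it is that of exhaustive search. Thus no choice of augmentation rule turns the stationarity result for bSQH into a useful worst-case guarantee on the loss after polynomially many sweeps in these two models.

Three cases of the exact model are not settled here: $\tanh$ with a continuum of weight values in the original form, the gap between $2^{\Omega(n)}$ and $n^{O(n)}$ for two ReLU layers, and randomized methods restricted to full-batch sweeps.

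## References

1. E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro, *On the power of differentiable learning versus PAC and SQ learning*, NeurIPS, 2021.
2. C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.
3. F. Bach, *Breaking the curse of dimensionality with convex neural networks*, J. Mach. Learn. Res., 18 (2017).
4. Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau and P. Marcotte, *Convex neural networks*, NIPS, 2005.
5. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, *Weakly learning DNF and characterizing statistical query learning using Fourier analysis*, STOC, 1994.
6. S. Chen, A. Gollakota, A. R. Klivans and R. Meka, *Hardness of noise-free learning for two-hidden-layer neural networks*, NeurIPS, 2022.
7. R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).
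8. I. Diakonikolas, D. M. Kane, V. Kontonis and N. Zarifis, *Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks*, COLT, 2020.
9. S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans, *Superpolynomial lower bounds for learning one-layer neural networks using gradient descent*, ICML, 2020.
10. S. Hofmann and A. Borzì, *A sequential quadratic Hamiltonian algorithm for training explicit RK neural networks*, J. Comput. Appl. Math., 405 (2022).
11. S. Hofmann and A. Borzì, *The Pontryagin maximum principle for training convolutional neural networks*, arXiv:2504.11647, 2025.
12. M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM, 45 (1998).
13. P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.
14. I. A. Krylov and F. L. Chernous'ko, *On a method of successive approximations for the solution of problems of optimal control*, USSR Comput. Math. Math. Phys., 2 (1963).
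15. Q. Li, L. Chen, C. Tai and W. E, *Maximum principle based algorithms for deep learning*, J. Mach. Learn. Res., 18 (2018).
16. Q. Li and S. Hao, *An optimal control approach to deep learning and applications to discrete-weight neural networks*, ICML, 2018.
17. H. W. Lin, M. Tegmark and D. Rolnick, *Why does deep and cheap learning work so well?*, J. Stat. Phys., 168 (2017).
18. L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).
19. S. Mallat and Z. Zhang, *Matching pursuits with time-frequency dictionaries*, IEEE Trans. Signal Process., 41 (1993).
20. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
21. O. Shamir, *Distribution-specific hardness of learning neural networks*, J. Mach. Learn. Res., 19 (2018).
22. L. Song, S. Vempala, J. Wilmes and B. Xie, *On the complexity of learning neural networks*, NIPS, 2017.
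23. B. Szörényi, *Characterizing statistical query learning: simplified notions and proofs*, ALT, 2009.
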